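# The Price of Removing the Wildcard

Claude

*Autonomous unpublished manuscript*

### Order Independence and Memory in Bayesian Inference on Relative Probabilities

**Abstract.** In Sklar's theory of relative probability, Bayes' rule is a pointwise product, and conflicting evidence produces an indeterminate wildcard. This work asks what it costs to always give a determinate answer instead. On $K\ge3$ outcomes, exactly two associative rules fill in the wildcards, and both depend on the order of the evidence. An order-independent rule therefore needs additional memory. For rules that treat the outcomes symmetrically and accept $m$ observations, we prove that the least possible memory is
$$(1+o(1))\min\{K\log_2 m,\ K^2/4\}$$
bits when $m$ is superpolynomial in $K$, and we determine it up to a constant factor for every $m$. Keeping scores is thus optimal up to $2^{K/4}$ observations, and storing the wildcards themselves is optimal from then on. Finally, we show that without symmetry, unlimited evidence still requires $\Omega(K^{3/2}/\sqrt{\log K})$ bits.

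## 1 Introduction

Evidence can contradict itself.

Suppose one observation makes hypothesis $a$ infinitely more likely than hypothesis $b$, and the next does the reverse. The relative form of Bayes' rule in Sklar [13] multiplies $\infty$ by $0$ and returns the wildcard $\ast$. No later evidence can make $a$ and $b$ comparable again. Sklar regards this as unavoidable, and proposes a data structure that keeps a partial order to record which comparisons survive.

A practitioner might prefer to be given a number. A wildcard matches anything, so any consistent way of filling in the missing values agrees with Bayes' rule. But Bayes' rule also gives the same posterior whatever the order of the evidence. Can we remove the wildcards and keep this property? If so, can we store less than the partial order?

### 1.1 Previous Work and Goals

Two ways of settling such conflicts are well known. One gives priority to the earlier or the later evidence. This is lexicographic revision (Spohn [14], Nayak [11]), known in combinatorics as the Tits product. It has been characterized using independence of irrelevant alternatives, for example by Andréka, Ryan and Schobbens [1] and, together with two other operators, by Chandler and Booth [3]. The other way adds up numerical scores, as in Spohn's ranking functions or the Borda count. The failure of purely ordinal updates to commute was one of Spohn's reasons for introducing ranks.

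The closest work on memory concerns the *compilation complexity* of voting rules, introduced by Chevaleyre, Lang, Maudet and Ravilly-Abadie [5] and developed in [4, 15]. It fixes a rule, such as Borda, and asks how many bits summarize the votes received so far. Liberatore [10] similarly compares particular representations of belief states. Our lower bounds hold for all rules at once. We know of no earlier bound of this kind beyond the $\log K!$ bits needed to write down the answer.

We have three goals.

First, we classify the associative ways of filling in the wildcards (Theorem 3.3). We assume no continuity, symmetry, or independence of irrelevant alternatives.

Second, we find the optimal memory of symmetric, order-independent rules, including the leading constant (Theorem 5.4). This is our main result. In voting terms, it is the least streaming memory of any anonymous, neutral social welfare function that satisfies strong Pareto and Pareto indifference.

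Finally, we show that order independence has a polynomial cost even when symmetry is dropped (Theorem 6.4). Here our upper and lower bounds do not match.

## 2 Preliminaries

All logarithms have base 2, and all implied constants are absolute.

### 2.1 Relative Probability Functions

We recall the definitions from [13]. Extend $[0,\infty]$ by a wildcard $\ast$, with $0\cdot\infty=\ast$ and $\ast\cdot x=\ast$. A value $x$ is *matched by* $y$, written $x:\cong y$, if $x=y$ or $y=\ast$. Functions are matched and multiplied pointwise.

**Definition 2.1.** A *relative probability function* (RPF) on a set $\Omega$ of $K$ outcomes is a function $P:\Omega\times\Omega\to[0,\infty]\cup\{\ast\}$ with
$$P(a,a)=1,\qquad P(a,b)=P(b,a)^{-1},\qquad P(a,c):\cong P(a,b)\,P(b,c).$$
It is *totally comparable* if it never takes the value $\ast$, and *totally mutually possible* if all its values lie in $(0,\infty)$. The set of totally comparable RPFs is $\mathrm{RPF}(K)$.

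A member of $\mathrm{RPF}(K)$ amounts to a totally ordered partition of $\Omega$, with a strictly positive probability distribution on each class. Higher classes are infinitely more likely than lower ones [13, Section 5]. Bayes' rule sends a prior $P$ and a likelihood ratio $Q$ to the RPF $P\cdot Q$.

### 2.2 Rankings and Events

**Definition 2.2.** A *ranking* is an RPF with values in $\{0,1,\infty\}$. It *ties* $a$ and $b$ if its value at $(a,b)$ is 1.

An event $S\subseteq\Omega$ *favors* $a$ over $b$ if $a\in S$ and $b\notin S$. It *separates* a pair if it favors one member over the other. We identify $S$ with the ranking that puts $S$ above its complement and ties all other pairs. This is the limit of evidence with likelihood 1 on $S$ and $\epsilon$ elsewhere.

Call $S$ an *upper event* of $P$ if $P(a,b)=\infty$ whenever $S$ favors $a$ over $b$. In that case $S\cdot P=P$. Every $P\in\mathrm{RPF}(K)$ factors as
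$$P=S_1\cdots S_n\cdot G,\tag{1}$$
where the $S_i$ are its upper events, which are nested, and $G$ is totally mutually possible.

## 3 Resolving the Wildcard Without Extra Memory

The simplest plan is to fill in the wildcards as they appear and remember only the result.

**Definition 3.1.** A *resolution* is an associative operation $\circ$ on $\mathrm{RPF}(K)$ such that $P\circ Q:\cong P\cdot Q$ for all $P,Q$.

Associativity says that two pieces of evidence may be combined before they are applied to the prior. The *opposite* of a resolution, $(P,Q)\mapsto Q\circ P$, is again a resolution.

**Example 3.1.** Define $(P\triangleright Q)(a,b)$ to be $P(a,b)$ if that value is $0$ or $\infty$, and $P(a,b)Q(a,b)$ otherwise. This applies Bayes' rule inside each class of $P$, so the result lies in $\mathrm{RPF}(K)$. The operation is associative because, on each pair, the first $0$ or $\infty$ decides the value.

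If $P\cdot Q$ has no wildcards, then every resolution satisfies $P\circ Q=Q\circ P=P\cdot Q$. We use this without further comment.

**Lemma 3.1.** *If $P$ and $Q$ are rankings, then $P\circ Q$ is a ranking, and it ties exactly the pairs tied by both.*

*Proof.* A pair tied by both receives the value 1. Suppose $P(a,b)\ne1$. Choose a totally mutually possible $G$ that equals 1 on the pairs tied by $P$ and has $G(a,b)=2$. Then $G\circ P=P$, so $P\circ Q=G\cdot(P\circ Q)$. The value at $(a,b)$ is unchanged by doubling, so it is $0$ or $\infty$. If $Q(a,b)\ne1$, multiply on the right instead. ∎

Call an event $S\notin\{\varnothing,\Omega\}$ *stubborn* if $S\circ S^c=S$. By Lemma 3.1, the only other possibility is $S\circ S^c=S^c$.

**Lemma 3.2.** *Let $\circ$ be an associative operation on the rankings of three outcomes that is matched by the product and satisfies the conclusion of Lemma 3.1. Then either $R\circ S=R\triangleright S$ for all events $R,S$, or $R\circ S=S\triangleright R$ for all events $R,S$.*

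*Proof.* Arrange the six nontrivial events in a hexagon, with indices modulo 6:
$$R_0,\dots,R_5=\{a\},\{a,b\},\{b\},\{b,c\},\{c\},\{a,c\}.$$
Neighbors commute, with product $C_i=R_i\cdot R_{i+1}$. Both $R_i\circ R_{i+2}$ and $R_{i+2}\circ R_i$ lie in $\{C_i,C_{i+1}\}$, and $R_i\triangleright R_{i+2}=C_i$.

Suppose $R_0$ is stubborn. Then
$$C_0=R_1\circ R_0\circ R_3=R_0\circ(R_1\circ R_3)\in\{R_0\circ C_1,\ R_0\circ C_2\}.$$
If $R_0\circ R_2$ were $C_1$, we would have both $R_0\circ C_1=R_0\circ R_2\circ R_1=C_1$ and $R_0\circ C_2=R_0\circ R_3\circ R_2=C_1$, a contradiction. So $R_0\circ R_2=C_0$. Rotating and reflecting this argument gives
$$R_i\text{ stubborn}\ \Longrightarrow\ R_i\circ R_{i\pm2}=R_i\triangleright R_{i\pm2}.\tag{2}$$

If $R_1$ is stubborn, then $R_1\circ R_3=C_1$. If $R_0$ is not stubborn, then $R_3$ is stubborn for the opposite operation, and (2) gives $R_1\circ R_3=C_2$. These cannot both happen. Going around the hexagon, either all six events are stubborn or none is. Apply (2) to $\circ$ in the first case and to its opposite in the second. ∎

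**Theorem 3.3.** *For $K\ge3$, the only resolutions are $\triangleright$ and its opposite. In particular, no resolution is commutative.*

*Proof.* For any partition of $\Omega$ into three blocks, the rankings that tie each block form a copy of the system in Lemma 3.2. Two nested nontrivial events are therefore both stubborn or both not. For $K\ge3$, any two nontrivial events are connected by a sequence of inclusions. After passing to the opposite operation if necessary, all of them are stubborn. Hence $R\circ S=R\triangleright S$ whenever $R$ and $S$ cut $\Omega$ into at most three parts.

Suppose they cut it into four, and let $U=R\cap S$. The rankings that tie each part and have $U$ as an upper event form another copy of the system in Lemma 3.2, on the other three parts. Put $X=R\cup S$ and $Y=U\cup X^c$. The rankings $U\cdot X$ and $U\cdot Y$ are complementary events of this copy. Since $X$ and $Y$ cut $\Omega$ into three parts,
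$$(U\cdot X)\circ(U\cdot Y)=U\circ(X\triangleright Y)=U\cdot X.$$
The copy thus falls under the first case of Lemma 3.2. Matching makes $U$ an upper event of $R\circ S$, so
$$R\circ S=U\circ R\circ S=(U\cdot R)\circ(U\cdot S)=R\triangleright S.$$

Now take $P,Q\in\mathrm{RPF}(K)$ with $P(a,b)=\infty$. Let $R$ be an upper event of $P$ favoring $a$ over $b$, and factor $P\circ Q$ as in (1). Each $R\circ S_i=R\triangleright S_i$ has $R$ as an upper event, and so absorbs a further factor $R$. Therefore
$$P\circ Q=R\circ(P\circ Q)=(R\circ S_1)\circ\cdots\circ(R\circ S_n)\circ G.$$
By matching, this is $\infty$ at $(a,b)$. The case $P(a,b)=0$ follows by inversion, and matching forces all remaining values. ∎

## 4 Updating Rules and Their Digital Representation

A learner who wants order independence can instead keep hidden information and compute its report from that. To count this information in bits, we feed it rankings. Lower bounds for such evidence also apply to any learner that accepts more general evidence.

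**Definition 4.1.** An *updating rule with horizon* $m\in\{1,2,\dots,\infty\}$ assigns to each finite sequence of at most $m$ rankings a totally comparable RPF
$$f(P_1,\dots,P_n):\cong P_1\cdots P_n.$$
It is *order independent* if it depends only on the multiset of observations. It is *symmetric* if it commutes with all permutations of $\Omega$.

**Definition 4.2.** A *machine* for $f$ is a deterministic automaton that reads observations one at a time, and whose state after at most $m$ observations determines $f$. A machine with $N$ states uses $\log N$ bits. Let $s(K,m)$ be the least number of bits used by any machine for any symmetric, order-independent rule with horizon $m$.

We do not limit computation time, and the state itself may depend on the order of the evidence. A single observation must be reported unchanged, so every machine uses at least $\log K!$ bits. Iterating $\triangleright$ uses at most $K\log K$ bits and is symmetric, but is not order independent.

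**Example 4.1 (Scores).** Give each outcome one point for every outcome below it in every observation, and rank by total score. This is the Borda count. It is a symmetric, order-independent updating rule, and its scores occupy at most $K\log(mK)$ bits, as in [5].

**Example 4.2 (Wildcards).** Following [13], store the product itself. It is determined by the preorder of pairs $(a,b)$ at which its value is $1$ or $\infty$. Rank the outcomes by how many outcomes lie weakly below them in this preorder. This is also a symmetric, order-independent updating rule. Kleitman and Rothschild [9] showed that there are $2^{K^2/4+O(K)}$ partial orders on $K$ labeled points. The rule therefore uses at most $K^2/4+O(K\log K)$ bits for every horizon.

Both examples extend to all evidence in $\mathrm{RPF}(K)$ by adding $K$ real registers for the factors $G$ in (1).

## 5 The Memory of Symmetric Rules

We now show that no rule improves asymptotically on the better of these examples. Throughout this section, $f$ is symmetric and order independent, has horizon $m$, and has a machine with $N$ states.

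A machine with few states must confuse two different histories, and symmetry multiplies that confusion. We will chain enough confusions together to turn unanimous evidence for one outcome into unanimous evidence for another. The chain has to fit inside the horizon.

### 5.1 Exchanges

We write multisets of events additively.

**Definition 5.1.** A pair $(x,y)$ of multisets is an *exchange* if $f(x+z)=f(y+z)$ whenever both arguments have at most $m$ members. Its *size* is $\max\{|x|,|y|\}$.

Two multisets of size at most $m$ that can lead to the same state form an exchange. Exchanges are preserved by swapping the sides, relabeling the outcomes, and adding the same multiset to both sides.

If $(w+x,w+y)$ is an exchange, then so is $(w+cx,w+cy)$ for every positive integer $c$. Indeed, we can replace one copy at a time, and the intermediate sizes lie between those at the two ends.

Fix a pair of outcomes, and let $[x]$ be the part of $x$ that separates this pair. An *$L$-move* on a multiset replaces a submultiset $[x]$ by $[y]$, where $(x,y)$ is an exchange of size at most $L$.

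**Lemma 5.1.** *Let $u$ be a nonempty multiset of events favoring $a$ over $b$, and let $u'$ be a nonempty multiset of events favoring $b$ over $a$. If a sequence of $q$ $L$-moves for this pair takes $u$ to $u'$, then $|u|+qL>m$.*

*Proof.* Suppose not. Let $u=u_0,\dots,u_q=u'$ be the sequence, using exchanges $(x_i,y_i)$. Put
$$w_i=u_i+\sum_{h\le i}(y_h-[y_h])+\sum_{h>i}(x_h-[x_h]).$$
Then $|w_i|\le|u|+qL\le m$, and $w_i$ arises from $w_{i-1}$ by replacing $x_i$ with $y_i$. So $f(w_0)=f(w_q)$. But the product of $w_0$ is $\infty$ at $(a,b)$, while the product of $w_q$ is $0$ there. ∎

### 5.2 Too Few States for the Scores

**Lemma 5.2.** *Let $2\le k\le K-2$, and let $M\ge2$ be an integer with $KM\le m$ and $N<M^{K-4}$. There is an integer $d\in[M,2M)$ with the following property. For every event $S$ of size $k$ and every pair that it separates, some exchange $(x,y)$ of size at most $3KM$ has $[x]=dS$ and $[y]=2dS$.*

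*Proof.* Fix an event $C$ of size $k$, distinct $c_0,c_1\in C$, and distinct $a_0,a_1\notin C$. Consider the $K-4$ events
$$(C\setminus\{c_0\})\cup\{a\}\quad(a\notin C\cup\{a_0,a_1\}),\qquad (C\setminus\{c\})\cup\{a_0\}\quad(c\in C\setminus\{c_0,c_1\}).$$
Each separates a private pair that none of the others separates, namely $\{a,a_1\}$ or $\{c,c_1\}$.

There are $M^{K-4}$ multisets of these events with all multiplicities below $M$, so two of them form an exchange. Write it as $(w+x,w+y)$, where $x$ and $y$ have no event in common. Let $S$ have the largest multiplicity $d_0$ in $x+y$, and assume it occurs in $y$.

Put $c=\lceil M/d_0\rceil$ and $d=cd_0\in[M,2M)$. By the choice of $S$, every multiplicity in the exchange $(w+cx,w+cy)$ is below $3M$. The event $S$ occurs fewer than $M$ times on the left, and exactly $d$ more times on the right. Add copies of $S$ to both sides until these counts are $d$ and $2d$. The size is now at most $3KM$.

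This proves the statement for $S$ and its private pair. Relabeling proves it in general. ∎

### 5.3 Too Few States for the Wildcards

**Proposition 5.3.** *Let $32\le\beta\le K$ be an integer, and put $r=\lceil\log\beta\rceil$, $n=\lfloor\beta/2\rfloor-r$ and $g=\lfloor K/\beta\rfloor$. If $M\ge2$ is an integer with $3K^4\beta^{4r}M\le m$, then*
$$N\ge\min\{M^{K-4},\ 2^{gn^2}\}.$$

*Proof.* Suppose $N$ is smaller than both numbers. Take $d$ from Lemma 5.2 with $k=n+r$, and put $L=K^2M$. For any separating event of size $k$, a single $L$-move turns $d$ copies into $2d$ copies, or back.

*Step 1: a second exchange.* Choose $g$ disjoint blocks of outcomes. Split each block into parts $B,T,D$ of sizes $n,n,2r$. Give the outcomes $j\in B$ distinct labels $D_j\subset D$ of size $r$, which is possible because $\binom{2r}{r}\ge2^r\ge\beta$. Define
$$S_{jt}=\{j\}\cup(T\setminus\{t\})\cup D_j\qquad(j\in B,\ t\in T).$$
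Over all blocks, this gives $gn^2\le K^2/4$ events of size $k$.

For each family of these events, take $d$ copies of every member. The resulting $2^{gn^2}$ multisets have size at most $L$, and two of them form an exchange. Fix an event $S_{jt}$ that occurs on only one side, say the right. From now on, all moves refer to the pair $\{j,t\}$.

Among our events, only $S_{jt}$ favors $j$ over $t$. Those favoring $t$ over $j$ are the $S_{j't'}$ in the same block with $j'\ne j$ and $t'\ne t$. Let $\Lambda$ be this block with $j$ and $t$ removed. For $A\subset\Lambda$ of size $k-1$, write $A^+=A\cup\{t\}$ and $A^-=A\cup\{j\}$. Put
$$A_0=S_{jt}\setminus\{j\},\qquad\mathcal E=\{S_{j't'}\setminus\{t\}:j'\ne j,\ t'\ne t\}.$$
The exchange gives an $L$-move
$$d\sum_{E\in\mathcal E_1}E^+\ \longrightarrow\ dA_0^-+d\sum_{E\in\mathcal E_2}E^+\tag{3}$$
for some $\mathcal E_1,\mathcal E_2\subseteq\mathcal E$.

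*Step 2: a small family that contains its own moves.* Using every relabeling of (3) would take exponentially many observations. The labels $D_j$ let us use far fewer. Let
$$\mathcal A=\{A\subset\Lambda:|A|=k-1,\ |A\setminus A_0|\le2r\},$$
so that $|\mathcal A|\le\beta^{4r}$. We claim that for each $A\in\mathcal A$, some permutation $\pi$ of $\Lambda$ satisfies $\pi A_0=A$ and $\pi\mathcal E\subseteq\mathcal A$.

Each $E\in\mathcal E$ arises from $A_0$ by two trades. The first replaces $t'$ by $j'$. The second replaces $i$ members of $D_j$ by $i$ members of $D\setminus D_j$, where $1\le i\le r$. Let $\rho=|A\setminus A_0|=|A_0\setminus A|$.

If $\rho<r$, any $\pi$ with $\pi A_0=A$ works, since $|\pi E\setminus A_0|\le\rho+r+1\le2r$.

If $\rho\ge r$, choose $\pi$ so that also $\pi D_j\subseteq A\setminus A_0$ and $\pi(D\setminus D_j)\subseteq A_0\setminus A$. In passing from $A$ to $\pi E$, the second trade lowers the number of members outside $A_0$ by $i\ge1$. The first raises it by at most one. Thus $|\pi E\setminus A_0|\le\rho$, and the claim holds.

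*Step 3: reversing the evidence.* Put
$$u=d\sum_{A\in\mathcal A}A^+,\qquad u'=d\sum_{A\in\mathcal A}A^-.$$
Starting from $u$, do the following for each $A\in\mathcal A$, with $\pi$ as in Step 2.

1. Double the $d$ copies of $(\pi E)^+$ for each $E\in\mathcal E_1$.
2. Apply (3), relabeled by $\pi$, to the new copies.
3. Reduce the $2d$ copies of $(\pi E)^+$ to $d$ for each $E\in\mathcal E_2$.

This takes at most $K^2$ moves, and its net effect is to add $dA^-$. So at most $|\mathcal A|K^2$ moves take $u$ to $u+u'$. Transposing $j$ and $t$ and reversing the moves takes $u+u'$ to $u'$. With $q\le2|\mathcal A|K^2$ moves in all,
$$|u|+qL\le2M|\mathcal A|+2|\mathcal A|K^4M\le m.$$
This contradicts Lemma 5.1. ∎

### 5.4 The Optimal Memory

**Theorem 5.4.** *Let $K\ge2$ and $1\le m\le\infty$, and put $\lambda=\min\{\log m,\ K/4\}$. Then*
$$s(K,m)=K\lambda+O\big(K\log K+K\log^2(2+\lambda)\big).$$
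*Consequently $s(K,m)=\Theta(K\lambda+K\log K)$ for all $m$. If $K\to\infty$ and $\log m/\log K\to\infty$, then*
$$s(K,m)=(1+o(1))\min\{K\log m,\ K^2/4\}.$$

*Proof.* The upper bound follows from Examples 4.1 and 4.2.

For the lower bound we may assume $\lambda\ge100$. Put $\beta=\min\{K,16\lceil\lambda\rceil\}\ge400$, with $r,n,g$ as in Proposition 5.3. Since
$$\log(6K^4\beta^{4r})=O(\log K+\log^2\lambda),$$
there is nothing to prove unless $2^\lambda\ge6K^4\beta^{4r}$. In that case take $M=\lfloor2^\lambda/(3K^4\beta^{4r})\rfloor$. Then
$$(K-4)\log M\ge K\lambda-O(K\log K+K\log^2\lambda).$$

If $\beta=K$, then $gn^2\ge K^2/4-O(K\log K)\ge K\lambda-O(K\log K)$. Otherwise $\beta\ge16\lambda$, $g\ge K/(2\beta)$ and $n\ge0.4\beta$, so $gn^2\ge0.08K\beta\ge K\lambda$. Proposition 5.3 now gives the lower bound.

The error term is at most $K\lambda/2$ once $\lambda$ exceeds a large constant times $\log K$, and it is $o(K\lambda)$ when $\lambda/\log K\to\infty$. Together with $s(K,m)\ge\log K!$, this gives both consequences. ∎

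## 6 Rules Without Symmetry

A rule could also settle conflicts by a fixed priority among outcomes or observations. Such a rule is order independent, but its exchanges cannot be relabeled.

In this section $f$ is any order-independent rule with horizon $\infty$, and its machine uses $s=\log N$ bits. We may assume that $K$ is large and $K\le s\le K^{3/2}$. We write $H$ for Shannon entropy.

### 6.1 Levels of Evidence

We first show that the machine implicitly grades the evidence about each pair. Extracting algebraic structure from a streaming algorithm is an idea used by Ganguly [7]. Describing an idempotent state by the inputs that leave it unchanged is familiar from cardinality sketches [12].

**Lemma 6.1.** *For each pair $e$ of outcomes there is a function $\ell_e$ from events to nonnegative integers such that:*

1. *$\ell_e(S)=0$ exactly when $S$ does not separate $e$.*
2. *Events with the same positive level favor the same member of $e$.*
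3. *As $\mathcal F$ ranges over families of events, the vector with entries $\ell_e(\mathcal F)=\max_{S\in\mathcal F}\ell_e(S)$ takes at most $N$ values. The empty maximum is 0.*

*Proof.* Write $x\equiv y$ when $f(x+z)=f(y+z)$ for all $z$. The classes form a commutative monoid with at most $N$ elements. By finiteness, some $d\ge1$ has $dS\equiv2dS$ for every event $S$.

Let $\langle\mathcal F\rangle$ be the class of $d\sum_{S\in\mathcal F}S$. Then $\langle\mathcal F\cup\mathcal G\rangle=\langle\mathcal F\rangle+\langle\mathcal G\rangle$. It follows that
$$\overline{\mathcal F}=\{S:\langle\mathcal F\cup\{S\}\rangle=\langle\mathcal F\rangle\}$$
defines a closure operator, and that $\overline{\mathcal F}$ and $\langle\mathcal F\rangle$ determine each other.

Fix $e=\{a,b\}$, and let $\mathcal N$ be the family of events that do not separate it. Given a closed family $\mathcal C\supsetneq\mathcal N$, let $\mathcal C^a$ consist of $\mathcal N$ and the members of $\mathcal C$ favoring $a$. Define $\mathcal C^b$ likewise. At $(a,b)$, their products lie in $\{1,\infty\}$ and $\{0,1\}$ respectively, and are not both 1. Hence $\langle\mathcal C^a\rangle\ne\langle\mathcal C^b\rangle$. One of their closures is therefore a proper subfamily of $\mathcal C$, and all the events it omits favor the same outcome.

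Starting from the family of all events and repeating, we obtain closed families $\mathcal N=\mathcal C_0\subsetneq\mathcal C_1\subsetneq\cdots$. Let $\ell_e(S)$ be the least $i$ with $S\in\mathcal C_i$. The first two properties hold by construction. The third holds because $\ell_e(\mathcal F)\le i$ exactly when $\overline{\mathcal F}\subseteq\mathcal C_i$. ∎

For $A\subseteq V\subseteq\Omega$, let $n_V(A)$ count the vectors $(\ell_e(\mathcal F))_{e\subseteq A}$ given by families $\mathcal F$ of subsets of $V$. Suppose that $A_i\subseteq V_i$, and that $V_i\cap A_j=\varnothing$ for $i\ne j$. Subsets of $V_i$ have level 0 on all pairs inside $A_j$, so taking unions of families gives
$$\sum_i\log n_{V_i}(A_i)\le s.\tag{4}$$

### 6.2 Drafting Events

Fix $V\subseteq\Omega$ of size $v\ge K/2$. We run a draft, which is a discrete form of the eating procedure of Bogomolnaia and Moulin [2]. In each of $R=\lfloor2^v/v^2\rfloor$ rounds, every pair $e\subset V$ in turn removes a remaining subset of $V$ with the largest value of $\ell_e$.

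Let $S_e(u)$ be the choice of $e$ in round $u$, and let $\tau_e(u)$ be its level. Each pair is separated by $2^{v-1}>R\binom v2$ subsets, so $\tau_e(u)>0$. Every event drafted after round $u$, by any pair, has $\ell_e\le\tau_e(u)$. Put $\delta=2\log v+1$, so that $R\ge2^{v-\delta}$.

**Lemma 6.2.** *For a uniformly random round $U$, the average of $H(\tau_e(U))$ over the pairs $e\subset V$ is $O(s\log K/K)$.*

*Proof.* Put $h=\lceil\delta+\log v\rceil$, and define $\epsilon$ by $(1-\epsilon)^h=3/4$. Then $\epsilon\ge1/(4h)$. For $W\subseteq V\setminus e$, write $q_e(W)=\log n_{V\setminus W}(e)$. This is at most $v$, and it cannot increase when $W$ grows. Let $t_e=2\,\mathbb E\,q_e(W)$, where $W$ contains each outcome of $V\setminus e$ independently with probability $\epsilon$.

Choose $e$ uniformly as well. Given $D=W\cup e$, the pair $e$ is uniform in $D$. Applying (4) to a uniformly random maximum matching of $D$ gives $\mathbb E[q_e(W)\mid D]\le2s/(|W|+1)$. For a binomial variable, $\mathbb E[1/(|W|+1)]\le1/((v-1)\epsilon)$. Hence the average of $t_e$ is at most $16hs/(v-1)$.

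Now fix $e$. By Markov's inequality, $q_e(W)>t_e$ has probability at most $1/2$. A random set of density $1/4$ is a union of $h$ independent copies of $W$, so for such a set this probability is at most $2^{-h}$.

Let $X=S_e(U)$ and $Y=\ell_e(X)$, and let $J$ be an independent uniform subset of $V\setminus e$. If $X$ were a uniform subset of $V$, then $J\setminus X$ would have density $1/4$. The law of $X$ is at most $2^\delta$ times the uniform law. Since $X$ avoids $J\setminus X$, we get
$$H(Y\mid J,X\cap J)\le\mathbb E\,q_e(J\setminus X)\le t_e+v2^{\delta-h}\le t_e+1.$$

In the other direction, $Y$ determines $X\cap e$, and $J$ has the same law as its complement in $V\setminus e$. Subadditivity gives
$$2H(X\cap J\mid J,Y)\ge H(X\mid Y)\ge v-\delta-H(Y).$$
Also $H(X\cap J\mid J)\le v/2$. Therefore
$$H(Y\mid J,X\cap J)=H(Y)+H(X\cap J\mid J,Y)-H(X\cap J\mid J)\ge\tfrac12(H(Y)-\delta).$$
So $H(Y)\le2t_e+2+\delta$, and averaging over $e$ proves the lemma. ∎

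Levels with low entropy contain many events, and these can be chosen to carry independent information. We use Han's inequality [8] (see also [6]): if $X$ is a random vector with $n$ coordinates, then the entropy of $k$ of its coordinates, averaged over all choices, is at least $(k/n)H(X)$.

**Lemma 6.3.** *There is an absolute $c>0$ with the following property. Put $\beta=\lfloor cK^2/(s\log K)\rfloor$, and let $A$ be a uniformly random $\beta$-subset of $V$. Then $\mathbb E\log n_V(A)\ge\frac1{16}\binom\beta2$.*

*Proof.* Let $p$ be the average entropy in Lemma 6.2, and define
$$Z_e(u)=\{S_e(u'):u'>u,\ \tau_e(u')=\tau_e(u)\}.$$
The sequence $\tau_e$ is nonincreasing. On a constant run of length $n$, the number $|Z_e(u)|+1$ takes each of the values $1,\dots,n$ once. Since $\frac1n\sum_{i\le n}\log(n/i)<2$,
$$\mathbb E\log\frac{R}{|Z_e(U)|+1}\le H(\tau_e(U))+2.$$

We can therefore fix a round $u$ in which at least half the pairs satisfy $|Z_e(u)|+1\ge R2^{-2p-4}$. Call these pairs *good*. Since $p=o(K)$, each good pair has $|Z_e(u)|\ge2^{v-\Delta}$, where
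$$\Delta=2p+5+\delta=O(s\log K/K).$$
Choose $c$ so that $\beta\Delta\le v-2$. For large $K$ we also have $2\le\beta\le K/2$.

Let $e$ be good, and name its members $j,t$ so that all events in $Z_e(u)$ favor $j$ over $t$. Condition on $e\subseteq A$. By Han's inequality, the intersection of a uniform member of $Z_e(u)$ with $A\setminus e$ has entropy at least $\beta-3$, on average over $A$. By Jensen's inequality, the expected fraction of subsets of $A\setminus e$ that occur as such intersections is at least $1/2$.

Now choose a uniform subset $T\subseteq A$. Call a good pair $e=\{j,t\}\subseteq A$ *usable* if $j\notin T$, $t\in T$, and some $S^e\in Z_e(u)$ satisfies
$$S^e\cap A=(T\setminus\{t\})\cup\{j\}.$$
Given $e\subseteq A$, this has probability at least $1/8$. The expected number of usable pairs is thus at least $\frac1{16}\binom\beta2$.

If $e'$ is another usable pair, then $S^{e'}$ does not favor $j$ over $t$, so $\ell_e(S^{e'})\ne\tau_e(u)$. It was drafted after round $u$, so
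$$\ell_e(S^{e'})<\tau_e(u)=\ell_e(S^e).$$
Different subfamilies of the events $S^e$ therefore give different level vectors on $A$. Hence $\log n_V(A)$ is at least the number of usable pairs. ∎

**Theorem 6.4.** *Every machine for an order-independent updating rule with horizon $\infty$ uses $\Omega(K^{3/2}/\sqrt{\log K})$ bits.*

*Proof.* Take $\beta$ from Lemma 6.3, and choose $g=\lfloor K/(2\beta)\rfloor$ disjoint $\beta$-sets $A_1,\dots,A_g$ uniformly at random. Let $V_i$ be the complement of the union of the sets other than $A_i$. Then $|V_i|\ge K/2$, and given the other sets, $A_i$ is uniform in $V_i$. By (4) and Lemma 6.3,
$$s\ge\frac g{16}\binom\beta2=\Omega(K\beta)=\Omega\!\left(\frac{K^3}{s\log K}\right).\qquad∎$$

## 7 Future Work

### 7.1 The Gap Without Symmetry

For unlimited evidence, the optimal memory without symmetry lies between the bound of Theorem 6.4 and $K^2/4+O(K\log K)$. We expect the exponent to be 2, but have not proved it.

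### 7.2 Randomized Machines

Our lower bounds concern deterministic machines that agree with Bayes' rule on every sequence within their horizon. Chains of exchanges can accumulate error, so allowing a small probability of failure would require a different argument.

## 8 Conclusion

The wildcard can be removed, at a price. An associative rule that stores only its current belief must always side with the earlier evidence, or always with the later. A symmetric rule that ignores the order of the evidence needs, to leading order, as much memory as the smaller of a table of scores and the pattern of wildcards. When there is no limit on the evidence, Sklar's partial order is an asymptotically optimal representation among such rules, even for a learner who never wants to report a wildcard.

## References

1. H. Andréka, M. Ryan and P.-Y. Schobbens. Operators and laws for combining preference relations. *Journal of Logic and Computation* 12, 2002.
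2. A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory* 100, 2001.
3. J. Chandler and R. Booth. Elementary iterated revision and the Levi identity. arXiv:1907.01224.
4. Y. Chevaleyre, J. Lang and N. Maudet. Voting compilation revisited. *KR*, 2026.
5. Y. Chevaleyre, J. Lang, N. Maudet and G. Ravilly-Abadie. Compiling the votes of a subelectorate. *IJCAI*, 2009.
6. T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition, Chapter 17. Wiley, 2006.
7. S. Ganguly. An algebraic approach to complexity of data stream computations. arXiv:cs/0701004.
8. T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* 36, 1978.
9. D. Kleitman and B. Rothschild. Asymptotic enumeration of partial orders on a finite set. *Transactions of the AMS* 205, 1975.
10. P. Liberatore. Representing states in iterated belief revision. arXiv:2305.09200.
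11. A. Nayak. Iterated belief change based on epistemic entrenchment. *Erkenntnis* 41, 1994.
12. S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. arXiv:2007.08051.
13. M. Sklar. Relative probability on finite outcome spaces. arXiv:2212.14555.
14. W. Spohn. Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics II*. Kluwer, 1988.
15. L. Xia and V. Conitzer. Compilation complexity of common voting rules. *AAAI*, 2010.
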